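# The exact signal strength for robust variable selection in generalized linear models with correlated covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Robust penalized estimators for generalized linear models have oracle properties if the nonzero coefficients are large enough. We determine how large they must be when a fraction $\epsilon$ of the observations, covariates included, comes from an arbitrary distribution. With $n$ observations and $d$ covariates, a signal of order $\epsilon+(\log d/n)^{1/2}$ suffices for any well-conditioned sub-Gaussian design. For stationary correlated covariates we find the exact constant, process by process. It is the largest of five terms, attained by a selector that does not know the design, and no selector is consistent below it.

*Some key words*: Beta-min condition; Contamination neighbourhood; Correlated design; Generalized linear model; Oracle estimator; Phase transition.

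## 1. Introduction

Avella-Medina & Ronchetti (2018) showed that penalizing the robust quasilikelihood of Cantoni & Ronchetti (2001) yields oracle properties in high dimensions. Their Theorem 5 requires $k=o(n^{1/3})$ active variables, an irrepresentability-type condition, and a minimum signal $s_n\gg\lambda_n\gg(k/n)^{1/2}$, where $\lambda_n$ is the tuning parameter. It extends to contamination levels $\epsilon=o(\lambda_n)$. Their Theorem 6 gives weaker conclusions in a neighbourhood of unspecified size. Related sufficient conditions were obtained by Loh (2017), Bianco et al. (2022) and Valdora & Agostinelli (2023).

More is known for the linear model. Chen et al. (2013) recovered the support with corrupted covariates and responses. Ndaoud & Tsybakov (2020) obtained nearly optimal selectors for independent covariates, including one that resists outliers. Estimation rates under contamination were studied by Gao (2020), Liu et al. (2020) and Diakonikolas et al. (2026). These results hold up to constants or logarithms. Exact boundaries are available without contamination, for sequence models (Butucea et al., 2018) and for linear models with correlated designs (Ji & Jin, 2012; Jin et al., 2014). We know of no published exact boundary for variable selection in contaminated regression.

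In this paper we give one for generalized linear models. Theorem 1 establishes oracle properties at signal strength of order $\epsilon+(\log d/n)^{1/2}$ without irrepresentability, and permits almost linear sparsity if $\epsilon$ vanishes slowly. Theorems 2 and 3, the main results, give matching sufficient and necessary constants. They show that correlation can be harmless at the model and costly in its neighbourhood. The results concern statistical limits: our selector uses exhaustive search, and we do not claim that it runs in polynomial time.

## 2. Selection in a contamination neighbourhood

### 2·1. *The model*

Under the ideal model $P$, the vector $x\in\mathbb R^d$ has an unknown distribution. Given $x$, the response has density $f_\eta(y)=\exp[y\theta(\eta)-b\{\theta(\eta)\}]$ with respect to a fixed nondegenerate measure, where $\eta=x^{\rm T}\beta_0$. The dispersion is known and is absorbed into $\theta$. Write $E_\eta$ for expectation under $f_\eta$ and $S=S(y,\eta)=\partial\log f_\eta(y)/\partial\eta$.

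We observe $n$ independent pairs from $(1-\epsilon)P+\epsilon Q$, where $Q$ is any distribution of $(x,y)$. The support $\mathcal A$ of $\beta_0$ has at most $k$ elements, and $s_n=\min_{j\in\mathcal A}|\beta_{0j}|$. Everything except the family $f_\eta$ may vary with $n$, so our limits are uniform in $Q$. The symbol $\|\cdot\|$ denotes the Euclidean norm for vectors and the $L_2$-norm for random variables. Put

$$t_0=(2\log d/n)^{1/2},\qquad t_1=(2\log k/n)^{1/2},\qquad r=t_0+\epsilon .$$

For some constant $K$ we require the following:

*Condition* 1. $\theta$ maps $\mathbb R$ into the interior of the natural parameter space and has two continuous derivatives, with $\theta'\ne0$. Each of $|\theta'(\eta)|$, $|\theta''(\eta)|$ and $E_\eta(y^4)$ is at most $Ke^{K|\eta|}$;

*Condition* 2. $\|\beta_0\|\le K$, and every unit vector $v$ satisfies $E\exp\{(v^{\rm T}x)^2/K^2\}\le2$ and $E(v^{\rm T}x)^2\ge1/K$;

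*Condition* 3. $d\ge\max(k,n^{1/K})$, $\log d=o(n^{1/2})$, $k\to\infty$, $\epsilon\to0$, $k\log d=o(nr)$, and $(t_0,t_1,\epsilon)/r\to(\tau_0,\tau_1,\tau_2)$.

Condition 1 covers Gaussian, logistic and probit regression, and Poisson and gamma regression with logarithmic link. In Condition 3, $k$ is only an upper bound on the sparsity, and the limits always exist along subsequences.

An exact constant requires a description of the design. Fix a sub-Gaussian distribution $H$ and a stationary process $\xi=(\xi_j)_{j\in\mathbb Z}$ with the same law as $-\xi$. We suppose that finite sections of $\xi$ satisfy the moment bounds of Condition 2. We also suppose geometric absolute regularity: the joint law of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge l}$ is within $Ke^{-l/K}$ of the product law in total variation. Independent symmetric sub-Gaussian variables and stationary Gaussian autoregressions are examples.

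*Condition* 4. The law of $x$ has a density tending uniformly to one with respect to a law $P^\circ$. For some set $\mathcal S$, under $P^\circ$ we have $x_j=\xi_j$ for $j\notin\mathcal S$, the vector $x_{\mathcal S}$ is independent of $\xi$, and $x^{\rm T}\beta_0\to H$ in distribution. Moreover $\min_{j\in\mathcal S}|\beta_{0j}|\ge2r^{1/2}$ and $\max_{j\notin\mathcal S}|\beta_{0j}|\to0$.

The unknown set $\mathcal S$ holds the strong effects, such as an intercept. If all covariates are independent, we may take $\mathcal S=\{j:|\beta_{0j}|\ge2r^{1/2}\}$, so the last requirement is automatic.

### 2·2. *The critical constant*

In this subsection $\eta\sim H$ and $y\mid\eta\sim f_\eta$, independently of $\xi$. Let $\zeta=u^{\rm T}\xi$ for a finitely supported $u\neq0$. Let $\mathcal F(\zeta)$ consist of the bounded functions $\psi(\zeta,\eta,y)$ such that

$$E(\psi\mid\zeta,\eta)=0,\qquad E(\psi\mid\eta,y)=0,\qquad E(\psi\zeta S)=1. \tag{1}$$

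A function obeying the first two identities is called doubly centred. The first is the conditional unbiasedness of Künsch et al. (1989). The second prevents an outlying response from shifting the scores of all covariates together. Define

$$A_0(\psi)=\tau_0\|\psi\|,\qquad A_1(\psi)=\tau_1\|\psi\|,\qquad A_2(\psi)=\tau_2\operatorname{ess\,sup}\psi,$$

$$C_{aa'}(\psi)=A_a(-\psi)+A_{a'}(\psi),\qquad \Gamma_{aa'}(\zeta)=\inf_{\psi\in\mathcal F(\zeta)}C_{aa'}(\psi).$$

Replacing $\psi(\zeta,\cdot)$ by $-\psi(-\zeta,\cdot)$ shows that $\Gamma_{aa'}=\Gamma_{a'a}$.

Let $\mathcal U_1$ be the set of finitely supported $u$ with $\max_l|u_l|\ge1$. Let $\mathcal U_0\subset\mathcal U_1$ contain those $u$ whose nonzero entries all have absolute value at least one. The critical constant is

$$c^*=\max\Big\{\sup_{u\in\mathcal U_0}\max(\Gamma_{01},\Gamma_{02})(u^{\rm T}\xi),\ \ \sup_{u\in\mathcal U_1}\max(\Gamma_{11},\Gamma_{12},\Gamma_{22})(u^{\rm T}\xi)\Big\}. \tag{2}$$

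The indices describe three kinds of location. About $d$ locations are far from all active variables, and there the largest sampling error has scale $t_0$. Of order $k$ locations are near an active variable, and there it has scale $t_1$. Outliers can appreciably bias only $d^{o(1)}$ locations, and over so few the sampling error is negligible. Each term of (2) measures when two such explanations of the data, with different supports, can be confused. Optimizing over local configurations $u$ follows the approach of Jin et al. (2014) for uncontaminated linear models.

Three terms have closed forms. With $I=E(S^2)$ and $J=E|S-\operatorname{med}(S\mid\eta)|$,

$$\Gamma_{a1}(\zeta)=\frac{\tau_a+\tau_1}{I^{1/2}\|\zeta\|}\quad(a=0,1),\qquad \Gamma_{22}(\zeta)=\frac{2\tau_2}{J\,E|\zeta|}. \tag{3}$$

The first formula follows from the Cauchy–Schwarz inequality and from truncating and recentring $\zeta S$. For the second, (1) gives $E[(\psi-z)\zeta\{S-\operatorname{med}(S\mid\eta)\}]=1$ for any constant $z$. Hence the range of $\psi$ has length at least $2/(J\,E|\zeta|)$. This is attained by the sign score

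$$\operatorname{sign}(\zeta)\operatorname{sign}\{S-\operatorname{med}(S\mid\eta)\}/(J\,E|\zeta|), \tag{4}$$

where the second sign is given a value in $[-1,1]$ at ties so that it is conditionally centred. In particular $0<c^*<\infty$. The terms $\Gamma_{02}$ and $\Gamma_{12}$ are one-sided versions of the bias–variance problems of Hampel et al. (1986).

## 3. A robust selector

### 3·1. *Construction*

The selector uses $k$, $\epsilon$ and a fixed integer $L\ge2$. Put $\epsilon'=\epsilon+r^{3/2}$ and $m=\lceil\log^3(1/r)\rceil$.

*Step* 1. Let $\nu(\eta)=E_\eta(\arctan y)$. Let $\mathcal G$ be the set of $k$-sparse vectors with entries in $n^{-2}\mathbb Z$ and norm at most $L$. Using $\lfloor n/L\rfloor$ observations, let $\tilde\beta$ minimize over $\gamma\in\mathcal G$

$$\max_{\gamma',\gamma''\in\mathcal G}\Big|\sum_i\operatorname{sign}\{x_i^{\rm T}(\gamma'-\gamma'')\}\{\arctan y_i-\nu(x_i^{\rm T}\gamma)\}\Big|. \tag{5}$$

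Set $\tilde{\mathcal S}=\{j:|\tilde\beta_j|>r^{1/2}\}$. Label the remaining observations $1,\ldots,N$ and put $\tilde\eta_i=x_i^{\rm T}\tilde\beta$.

*Step* 2. A template is a vector $w=(w_l)_{|l|\le L}$ whose entries are multiples of $1/L$ in $[-L,L]$. Let $w^{(j)}\in\mathbb R^d$ have $w_l$ in position $j+l$ whenever that position exists, and zeros elsewhere. The locations of $w$ are those $j\in\{1,\ldots,d\}$ for which $w^{(j)}$ vanishes on $\tilde{\mathcal S}$.

Consider arrays $h=(h_{ij})$ of functions of $y$, indexed by observations and locations, and write $\dot h_{ij}=E_{\tilde\eta_i}\{h_{ij}(y)S(y,\tilde\eta_i)\}$. The array is admissible for $w$ if $\sup|h_{ij}|<L$, $E_{\tilde\eta_i}(h_{ij})=0$, and

$$\Big|\frac1N\sum_{i\notin O}\dot h_{ij}x_i^{\rm T}v-v^{\rm T}w^{(j)}\Big|<r^{1/2} \tag{6}$$

for all locations $j$, all $2k$-sparse unit vectors $v$ and all sets $O$ with $|O|\le\epsilon'N$. Define

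$$\hat\sigma^2=\max_j\frac1N\sum_iE_{\tilde\eta_i}(h_{ij}^2),\qquad \hat D=\sup\Big|\frac1{Nm}\sum_{i\in O}\sum_{j\in V}h_{ij}(z_i)\Big|.$$

The supremum runs over $|O|\le\epsilon'N$, sets $V$ of $m$ locations and real numbers $z_i$; it is zero if there is no such $V$. Put

$$\hat A_a(h)=(n/N)^{1/2}t_a\hat\sigma+\hat D\quad(a=0,1),\qquad \hat A_2(h)=\epsilon'\sup_{i,j,y}h_{ij}(y).$$

For each template and each $(a,a')\in\{0,1,2\}^2$, choose an admissible array, if there is one, that minimizes $\hat A_a(-h)+\hat A_{a'}(h)$ to within $r/L$. The choice does not use $y_1,\ldots,y_N$. Since the inequalities are strict, it can be made measurably among recentred step functions with rational jumps and values. For each chosen array compute

$$T_j=\tilde\beta^{\rm T}w^{(j)}+N^{-1}\sum_ih_{ij}(y_i).$$

*Step* 3. Consider a vector $\gamma$ vanishing on $\tilde{\mathcal S}$ and a set $\mathcal E\subset\{1,\ldots,d\}$. Give $j$ state 2 if $j\in\mathcal E$. Otherwise give it state 1 if it is within distance $L$ of $\tilde{\mathcal S}\cup\operatorname{supp}\gamma$, and state 0 if not. Call $\gamma$ compatible if, for some $\mathcal E$,

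$$-\hat A_a(-h)-r/L\le T_j-\gamma^{\rm T}w^{(j)}\le\hat A_a(h)+r/L \tag{7}$$

for every chosen array and each of its locations $j$, where $a$ is the state of $j$. Take a compatible $\hat\gamma$ that maximizes $\min(1,\min_{\gamma_j\ne0}|\gamma_j|)$, or $\hat\gamma=0$ if none exists. The selected set is $\hat{\mathcal A}=\tilde{\mathcal S}\cup\operatorname{supp}\hat\gamma$.

Step 1 is a minimum distance estimator in the manner of Yatracos (1985). Constraint (6) adapts the debiasing of Zhang & Zhang (2014) and Javanmard & Montanari (2014), with stability under deletion as in Steinhardt et al. (2018). Selection from debiased statistics on a split sample appears in Ndaoud & Tsybakov (2020).

### 3·2. *Oracle properties*

Fix any method of fitting a given submodel, such as robust quasilikelihood. Let $\hat\beta$ be its output on $\hat{\mathcal A}$, and let the oracle estimator $\hat\beta^{\rm or}$ be its output on $\mathcal A$.

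THEOREM 1. *Assume Conditions* 1–3. *There are constants $C_0$ and $L_0$, depending only on $K$ and the family $f_\eta$, such that $L\ge L_0$ and $s_n>C_0r$ imply:*

(a) *exact selection, i.e.,* $\operatorname{pr}(\hat{\mathcal A}=\mathcal A)\to1$;

(b) *the strong oracle property, i.e.,* $\operatorname{pr}(\hat\beta=\hat\beta^{\rm or})\to1$.

By (b), $\hat\beta$ is asymptotically normal whenever the oracle is, with the same limit. We make no new claim about the distribution of the oracle itself.

Compared with Theorem 5 of Avella-Medina & Ronchetti (2018), the factor $k^{1/2}$ disappears from the signal condition, irrepresentability is not needed, and $\epsilon$ may be of the same order as $s_n$. The sparsity range is $k=o\{(n/\log d)^{1/2}+n\epsilon/\log d\}$, which contains theirs when $\log d=O(n^{1/3})$. Our Condition 2 takes the place of their bounds on weighted covariates, so the two sets of assumptions are not nested.

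THEOREM 2. *Assume Conditions* 1–4 *and let $c>c^*$. For every sufficiently large fixed $L$, conclusions* (a) *and* (b) *hold whenever $s_n\ge cr$.*

The selector is not given $s_n$, $\mathcal S$, $H$ or the law of $\xi$. The proof uses the independence of the outliers from the good observations, and does not cover an adversary who first inspects the sample. Canonne et al. (2023) showed that this distinction matters in mean testing.

### 3·3. *Necessity of the signal condition*

Let $P^\circ$ make $x_1\sim H$ independent of $x_j=\xi_j$ $(j\ge2)$, and fix $\beta_{01}=1$. If $H$ is the point mass at zero, take instead $x_1=\xi_1$ and $\beta_{01}=0$. Let $\mathcal M_n(c)$ contain the models whose design density relative to $P^\circ$ is within $r^{1/2}$ of one and for which $|\mathcal A|\le k$, $\sum_{j\ge2}\beta_{0j}^2\le r$ and $s_n\ge cr$. Every sequence of these models satisfies Conditions 2 and 4 for a suitable $K$.

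THEOREM 3. *Assume Conditions* 1 *and* 3. *If $0<c<c^*$, then*

$$\liminf_{n\to\infty}\ \inf_{\hat{\mathcal A}}\ \sup_{P\in\mathcal M_n(c),\,Q}\operatorname{pr}(\hat{\mathcal A}\ne\mathcal A)\ge\frac12,$$

*where the infimum is over all selectors.*

Thus $c^*r$ is the exact boundary for each process $\xi$ and each $H$, even for selectors that know both. The vanishing perturbations in $\mathcal M_n(c)$ express that the design is not known exactly.

## 4. Examples

### 4·1. *Independent covariates*

Suppose that the $\xi_j$ are independent and $|u_l|\ge1$. Conditioning a score for $u_l\xi_l$ on $(u^{\rm T}\xi,\eta,y)$ shows that $\Gamma_{aa'}(u^{\rm T}\xi)\le\Gamma_{aa'}(\xi_0)$. Hence $c^*=\max(\Gamma_{01},\Gamma_{02},\Gamma_{22})(\xi_0)$.

For logistic regression with $\xi_j=\pm1$ and $H$ concentrated at zero, $\mathcal F(\xi_0)$ has the single element $4\xi_0S$. The boundary is therefore

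$$c^*r\sim2\{\max(t_0,\epsilon)+\max(t_1,\epsilon)\}.$$

Contamination has no first-order cost while $\epsilon\le t_1$. Adding the worst bias to the worst sampling error would give $2(t_0+t_1+2\epsilon)$, which can be twice as large.

### 4·2. *Autoregressive covariates*

Let $\xi$ be Gaussian with $\operatorname{cov}(\xi_j,\xi_l)=\rho^{|j-l|}$. Then $\Gamma_{aa'}(\zeta)=\Gamma_{aa'}(Z)/\|\zeta\|$ for $Z\sim N(0,1)$. The infima of $\|u^{\rm T}\xi\|^2$ over $\mathcal U_0$ and $\mathcal U_1$ are

$$\alpha_0^2=\min\{1,2(1-|\rho|)\},\qquad \alpha_1^2=(1-\rho^2)/(1+\rho^2).$$

The second is the variance of $\xi_0$ given all other coordinates. For the first, one active coordinate gives 1 and two adjacent ones give $2(1-|\rho|)$. If the extreme active coordinates are not adjacent, the tridiagonal precision matrix gives a variance of at least $2(1-\rho^2)$.

In the linear model with standard normal errors it follows that

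$$c^*=\max\Big\{\frac{\tau_0+\tau_1}{\alpha_0},\ \frac{\Gamma_{02}(Z)}{\alpha_0},\ \frac{2\tau_1}{\alpha_1},\ \frac{\Gamma_{12}(Z)}{\alpha_1},\ \frac{\pi\tau_2}{\alpha_1}\Big\}.$$

Take $\rho=1/2$ and $\log k=o(\log d)$. Without contamination the boundary is $t_0$, as for independent covariates. If $\epsilon\gg t_0$, it is $(5/3)^{1/2}\pi\epsilon$, against $\pi\epsilon$ for independent covariates.

## Supplementary material

This section contains all the proofs. The integer $L$ is fixed as $n\to\infty$, $C$ denotes a varying constant, and an event holds with high probability if its probability tends to one. Condition 3 gives $kt_0^2=o(r)$, $nr^2\to\infty$, $\log m=o(\log d)$ and $m\log d=o(nr)$.

### S1. *The initial estimator and bounded scores*

By Condition 2, the $L_1$, $L_2$ and $L_4$ norms of $v^{\rm T}x$ are comparable to $\|v\|$. The Cauchy–Schwarz inequality then gives a constant $c_0>0$ such that

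$$E(|v^{\rm T}x|1_G)\ge c_0\|v\|\quad\text{whenever }\operatorname{pr}(G)\ge1-c_0. \tag{S1}$$

By Condition 1, $|S|$ and $|\partial S/\partial\eta|$ are at most $C(1+|y|)e^{C|\eta|}$. The first two $\eta$-derivatives of $f_\eta$ have $L_1$-norm at most $Ce^{C|\eta|}$. The function $\nu'=\theta'\operatorname{cov}_\eta(\arctan y,y)$ is continuous and never zero.

LEMMA 1. (a) *If $L\ge K$, then $\Delta=\tilde\beta-\beta_0$ satisfies $\|\Delta\|=O_p(\epsilon+k^{1/2}t_0)=o_p(r^{1/2})$.*

(b) *There is a constant $B_0$, depending only on $K$ and the family, such that each $w\in\mathbb R^d$ has a function $\psi(x,y)$ with $E(\psi\mid x)=0$, $E(\psi Sx)=w$ and $|\psi|\le B_0\|w\|$.*

*Proof.* (a) The summands in (5) are bounded and $\log|\mathcal G|=O(k\log d)$. By Hoeffding's inequality, their averages are uniformly within $O_p(\epsilon+k^{1/2}t_0)$ of

$$E[\operatorname{sign}\{x^{\rm T}(\gamma'-\gamma'')\}\{\nu(x^{\rm T}\beta_0)-\nu(x^{\rm T}\gamma)\}].$$

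Round $\beta_0$ towards zero to obtain $\gamma^\circ\in\mathcal G$. Then $E|\nu(x^{\rm T}\beta_0)-\nu(x^{\rm T}\gamma^\circ)|=O(1/n)$. Compare (5) at $\tilde\beta$ and $\gamma^\circ$, take $(\gamma',\gamma'')=(\gamma^\circ,\tilde\beta)$, and use the monotonicity of $\nu$. This gives

$$E|\nu(x^{\rm T}\gamma^\circ)-\nu(x^{\rm T}\tilde\beta)|=O_p(\epsilon+k^{1/2}t_0),$$

where the expectation is over $x$. On the event $G$ that both linear predictors lie in a large fixed interval, $|\nu'|$ is bounded below between them. Now apply (S1).

(b) The set $\{E[\varphi(x)\nu'(\eta)x]:|\varphi|\le1\}$ is compact and convex. Its support function is $E|\nu'(\eta)v^{\rm T}x|$, which by (S1) is at least a constant multiple of $\|v\|$. The set therefore contains a fixed ball about zero. Take $\psi$ to be a multiple of $\varphi(x)\{\arctan y-\nu(\eta)\}$. □

In §§S2–S4 we condition on the first subsample. We may suppose that $\|\Delta\|=o(r^{1/2})$. Then $\tilde{\mathcal S}\subset\mathcal A$, and $\mathcal S\subset\tilde{\mathcal S}$ under Condition 4.

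Let $g_i=C\exp\{C(|\eta_i|+|\tilde\eta_i|)\}$, where $\eta_i=x_i^{\rm T}\beta_0$. This bounds the $L_1$-norms of the first two derivatives of $f_\eta$ between $\eta_i$ and $\tilde\eta_i$. For observations from $P$, all moments of $g_i$ are bounded.

### S2. *Compatibility of the true parameter*

LEMMA 2. *With high probability, $\beta_0$ with its entries on $\tilde{\mathcal S}$ set to zero is compatible.*

*Proof.* Let $O$ index the observations drawn from $Q$. Chebyshev's inequality gives $\operatorname{pr}(|O|>\epsilon'N)\le\epsilon/(Nr^3)\to0$. For each chosen array write $T_j-\beta_0^{\rm T}w^{(j)}=B_j+Z_j+R_j$, where

$$B_j=\frac1N\sum_{i\in O}h_{ij}(y_i),\qquad Z_j=\frac1N\sum_{i\notin O}\{h_{ij}(y_i)-E_{\eta_i}h_{ij}\},$$

$$R_j=\Delta^{\rm T}w^{(j)}+\frac1N\sum_{i\notin O}E_{\eta_i}h_{ij}.$$

Taylor's theorem gives $|E_{\eta_i}h_{ij}+\dot h_{ij}x_i^{\rm T}\Delta|\le Lg_i(x_i^{\rm T}\Delta)^2$. By (6),

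$$\max_j|R_j|\le r^{1/2}\|\Delta\|+O_p(\|\Delta\|^2)=o_p(r).$$

Always $-\hat A_2(-h)\le B_j\le\hat A_2(h)$. By the definition of $\hat D$, fewer than $m$ locations have $B_j>\hat D$, and fewer than $m$ have $B_j<-\hat D$. Let $\mathcal E$ collect these locations over the boundedly many chosen arrays, so that $|\mathcal E|=O(m)$.

Now condition also on $O$, all covariates and the outlying responses. This fixes the arrays, $\mathcal E$ and all states. Each $NZ_j$ is a sum of independent centred variables bounded by $2L$, and

$$N\operatorname{var}(Z_j)\le\hat\sigma^2+L^2N^{-1}\sum_{i\notin O}g_i|x_i^{\rm T}\Delta|=\hat\sigma^2+o_p(1).$$

For any fixed set of $M\le d$ locations, Bernstein's inequality at level $\log M+(\log d)^{1/2}$ gives

$$\max_j|Z_j|\le\hat\sigma(2\log M/N)^{1/2}+o_p(t_0).$$

States 0, 1 and 2 have at most $d$, $(2L+1)k$ and $O(m)$ locations. In state 2 the bound is therefore $o_p(r)$, while in the other states $|B_j|\le\hat D$. This proves (7). □

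If $\gamma$ and $\gamma'$ are compatible, with states $a$ and $a'$ at $j$, subtracting their inequalities (7) yields

$$(\gamma-\gamma')^{\rm T}w^{(j)}\le\inf_h\{\hat A_a(-h)+\hat A_{a'}(h)\}+3r/L, \tag{S2}$$

where the infimum is over admissible arrays. It remains to show that good arrays exist. For that purpose we may use unobserved quantities.

### S3. *Existence of arrays and proof of Theorem* 1

Let $X$ comprise $x$ and possibly unobserved variables, with $y\mid X\sim f_\eta$ under $P$.

LEMMA 3. *Fix a template $w$ and constants $B<L$, $\sigma$, $U^\pm$ and $\kappa$. Suppose that its locations have functions $\psi_j(X,y)$ satisfying*

$$|\psi_j|\le B,\quad \pm\psi_j\le U^\pm,\quad \|\psi_j\|\le\sigma,\quad E(\psi_j\mid X)=0,\quad E(\psi_jSx)=w^{(j)}.$$

*Suppose also that, for each set $V$ of $m$ locations, with probability at least $1-r^2$,*

$$\sup_y\Big|m^{-1}\sum_{j\in V}\psi_j(X,y)\Big|\le\kappa. \tag{S3}$$

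*Then with high probability there is an admissible array such that*

$$\hat A_a(\pm h)/r\le(1+1/L)\tau_a\sigma+\kappa+o_p(1)\quad(a=0,1),\qquad \hat A_2(\pm h)/r\le\tau_2U^\pm+o(1).$$

*Proof.* Let $\chi_i$ indicate that observation $i$ comes from $P$, that $g_i\le r^{-1/4}$, and that $g_i|x_i^{\rm T}\Delta|\le r^{1/4}$. By Markov's inequality, the last two requirements fail with $P$-probability $O(r^2)$. Set

$$h_{ij}(y)=\chi_i\{\psi_j(X_i,y)-E_{\tilde\eta_i}\psi_j(X_i,\cdot)\}.$$

When $\chi_i=1$, the subtracted term is at most $Br^{1/4}$ in absolute value. This gives $\sup|h_{ij}|<L$ and the bound on $\hat A_2$. Also $E_{\tilde\eta_i}h_{ij}^2\le\chi_i\{E_{\eta_i}\psi_j^2+B^2r^{1/4}\}$, so Hoeffding's inequality gives $\hat\sigma\le\sigma+o_p(1)$.

A binomial tail bound and a union over at most $d^m$ sets show that, simultaneously for all $V$, (S3) fails for $O_p(Nr^2+m\log d)=o_p(Nr)$ good observations. Hence $\hat D\le\epsilon'\kappa+o_p(r)$. As $(n/N)^{1/2}\le1+1/L$, the bounds on $\hat A_0$ and $\hat A_1$ follow.

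We verify (6) in three steps. First, when $\chi_i=1$ we have $|\dot h_{ij}-E(\psi_jS\mid X_i)|\le Bg_i|x_i^{\rm T}\Delta|$. The Cauchy–Schwarz inequality therefore gives

$$\|E(\dot h_{ij}x_i)-w^{(j)}\|=O(\epsilon+\|\Delta\|+r)=o(r^{1/2}).$$

Second, $|\dot h_{ij}|\le B\chi_ig_i\le Br^{-1/4}$. For unit $v$ and integers $q\ge2$ it follows that $E|\dot h_{ij}x_i^{\rm T}v|^q\le Cq!(Cr^{-1/4})^{q-2}$. Take a $1/2$-net of the unit sphere on each support of size $2k$; these nets have $\exp\{O(k\log d)\}$ points in total. By Bernstein's inequality, the full average in (6) deviates from its mean by

$$O_p(k^{1/2}t_0+r^{-1/4}kt_0^2)=o_p(r^{1/2}),$$

uniformly in $j$ and $v$.

Third, there are $\exp[O\{Nr\log(1/r)\}]$ sets $O$ of size at most $2rN$. The sub-Gaussian tail bound, with a union over these sets and the same nets, gives

$$\max_{O,v}N^{-1}\sum_{i\in O}\chi_i|x_i^{\rm T}v|=O_p\{r\log^{1/2}(1/r)\}.$$

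Deleting $O$ thus changes the average by $O_p\{r^{3/4}\log^{1/2}(1/r)\}=o_p(r^{1/2})$. □

*Proof of Theorem* 1. Let $e_0$ be the template with a single one at the origin. Use the scores of Lemma 1(b) in Lemma 3, with $B=\sigma=U^\pm=\kappa=B_0$. For $L\ge\max(2,K,B_0+1)$, (S2) shows that with high probability all compatible vectors satisfy

$$\|\gamma-\gamma'\|_\infty\le C_0r,\qquad C_0=5B_0+2. \tag{S4}$$

By Lemma 2 and the choice of $\hat\gamma$, its nonzero entries are at least $\min(1,s_n)>C_0r$ in absolute value. By (S4), its support is $\mathcal A\setminus\tilde{\mathcal S}$. This proves (a), which implies (b). □

### S4. *Proof of Theorem* 2

Fix $c_1\in(c^*,c)$ and a small $\delta>0$. Steps 1 and 2 take place in the limit model of §2·2. A local score is a bounded function $\psi$ of $(\eta,y)$ and finitely many $\xi_l$, with $E(\psi\mid\xi,\eta)=E(\psi\mid\eta,y)=0$. Its slope is $W(\psi)=\{E(\psi S\xi_l)\}_{l\in\mathbb Z}$, and

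$$\|W(\psi)\|\le C\|E(\psi S\mid\xi)\|\le C\|\psi\|.$$

*Step* 1: *finitely many scores suffice.* Let $a,a'\in\{1,2\}$. We claim that $e_0$ lies in the $\ell_2$-closure of the convex set $\mathcal W=\{W(\psi):C_{aa'}(\psi)\le c_1\}$.

Otherwise, since $0\in\mathcal W$, separation gives $u\in\ell_2$ with $u_0=1>\sup_{w\in\mathcal W}u^{\rm T}w$. The truncations $u^M$ of $u$ to $[-M,M]$ belong to $\mathcal U_1$. Hence there are $\psi_M\in\mathcal F\{(u^M)^{\rm T}\xi\}$ with $C_{aa'}(\psi_M)\le c_1$. Their norms can be taken bounded. If $\tau_1>0$ and $(a,a')\ne(2,2)$ this follows from the cost bound; otherwise $C_{aa'}\le C_{22}$ and we use (4). Then $u^{\rm T}W(\psi_M)\to1$, a contradiction.

Next let $a\in\{1,2\}$ and $a'=0$. Let $\mathcal K$ be the set of sequences $u$ with $u_0\ne0$ and every $|u_l|\in\{0\}\cup[1,1+C_0/c]$. It is compact in the product topology. Each $u\in\mathcal K$ has a local score $\psi$ and a finitely supported $w$ with

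$$C_{aa'}(\psi)\le c_1,\qquad\|w-W(\psi)\|<\delta,\qquad u^{\rm T}w>1-\delta. \tag{S5}$$

Indeed, if $u$ has finite support then $u\in\mathcal U_0$, and we take $\psi\in\mathcal F(u^{\rm T}\xi)$ and truncate its slope. If not, then $u\notin\ell_2$, and we take $\psi=0$ and a suitable $w$ of norm less than $\delta$.

The last inequality in (S5) is an open condition on $u$, so finitely many pairs $(\psi,w)$ cover $\mathcal K$. For large $L$, their vectors $w$ can be rounded to templates, and (S5) then holds with $2\delta$.

*Step* 2: *regularization.* We modify each of these finitely many scores, including those for $e_0$. The modification moves the slope by at most $\delta$, and increases the norm and the one-sided bounds by at most $\delta$.

First replace $\psi$ by its conditional expectation given $(\eta,y)$ and a sufficiently fine finite partition of its $\xi$-arguments. Set it to zero on a null set of $(\eta,y)$, so that its bounds and its centring in $\xi$ hold everywhere.

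Next take piecewise linear hat functions $\varphi_q$ of mesh $\omega$, whose sum is at most one and equals one on $[-M,M]$. With $0/0=0$, define

$$\bar\psi_q(\xi,y)=\frac{\int\psi(\xi,z,y)\varphi_q(z)\,{\rm d}H(z)}{\int\varphi_q\,{\rm d}H},\qquad \tilde\psi=\sum_q\varphi_q(\eta)(\bar\psi_q-E_\eta\bar\psi_q).$$

This function is centred in $y$ for every $(\xi,\eta)$, and in $\xi$ for every $(\eta,y)$. On the support of one $\varphi_q$, both $f_\eta$ and its derivative vary by $O(\omega)$ in $L_1$. Hence $E_\eta\bar\psi_q=O(\omega)$ there, and the one-sided bounds increase by $O(\omega)$. Jensen's inequality gives $\|\tilde\psi\|^2\le\|\psi\|^2+O(\omega)$. Also

$$E(\tilde\psi S\mid\xi)=E\Big\{\sum_q\varphi_q(\eta)\psi S\,\Big|\,\xi\Big\}+O(\omega).$$

Choose $M$ large and then $\omega$ small. The functions $\dot\psi(\xi,\eta)=E_\eta(\tilde\psi S)$ and $E_\eta(\tilde\psi^2)$ are bounded and Lipschitz in $\eta$.

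*Step* 3: *transfer to the actual design.* Put $X=(x,\xi)$, drawing $\xi$ given $x$ as under $P^\circ$. Let $\tilde\psi_j$ be $\tilde\psi$ with its $\xi$-arguments shifted to $j$ and with $\eta=x^{\rm T}\beta_0$. Since the design density tends uniformly to one, we may compute under $P^\circ$.

Choose $M_n\to\infty$ with $M_n\max_{l\notin\mathcal S}|\beta_{0l}|\to0$. Form $\eta^{(j)}$ by deleting from $\eta$ the terms with $l\notin\mathcal S$ and $|l-j|\le2M_n$. Then $\|\eta-\eta^{(j)}\|\to0$ uniformly in $j$, so replacing $\eta$ by $\eta^{(j)}$ in $\dot\psi$ changes $E(\tilde\psi_jSx)$ by $o(1)$ in norm.

We evaluate this vector on unit vectors $v$ of two kinds. A total variation error of $o(1)$ changes the following expectations by $o(1)$, because the integrands have bounded second moments under both laws.

If $v$ is supported on $\{l\notin\mathcal S:|l-j|\le M_n\}$, the block $(\xi_l)_{|l-j|\le M_n}$ is asymptotically independent of $\eta^{(j)}$ in total variation. Since $\eta^{(j)}\to H$, we obtain $\sum_lv_lW(\tilde\psi)_{l-j}+o(1)$.

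If $v$ is supported on the remaining coordinates, the $\xi$-arguments of $\tilde\psi_j$ are asymptotically independent of $(\eta^{(j)},v^{\rm T}x)$. Centring in $\xi$ then gives $o(1)$.

Thus, uniformly in $j$, $E(\tilde\psi_jSx)$ is within $o(1)$ of the shifted slope with its entries on $\mathcal S$ set to zero. At a location of $w$, the vector $w^{(j)}$ vanishes on $\mathcal S$, so

$$\|E(\tilde\psi_jSx)-w^{(j)}\|\le4\delta$$

for large $n$. The same argument gives $\|\tilde\psi_j\|\to\|\tilde\psi\|$ uniformly.

To check (S3), order $V$ and split it into $G=\lceil C\log(1/r)\rceil$ subsets by taking every $G$th element. For large $C$, the blocks of $\xi$ within one subset are within $r^3$ of independent in total variation. Each subset has size of order $\log^2(1/r)$. By Hoeffding's inequality, except with probability $o(r^2)$, the frequency over $V$ of every cell of the partition is within $\log^{-1/4}(1/r)$ of its probability. Centring in $\xi$ now gives (S3) for $\tilde\psi_j$ with $\kappa=o(1)$.

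Finally, use Lemma 1(b) to add a function bounded by $4B_0\delta$ that makes the slope exactly $w^{(j)}$. Lemma 3 applies for large $L$. Together with (S2), it shows that with high probability

$$(\gamma-\gamma')^{\rm T}w^{(j)}\le\{(1+1/L)(c_1+C\delta)+4/L\}r<(1-2\delta)cr \tag{S6}$$

for each template and corresponding pair of states from Step 1. Here $C$ depends on neither $\delta$ nor $L$, so the last inequality holds if we choose $\delta$ small and then $L$ large.

*Step* 4: *uniqueness of the support.* Let $\gamma$ and $\gamma'$ be compatible, with all nonzero entries at least $cr$ in absolute value. Suppose that their supports differ at $j$.

If neither state at $j$ is 0, name them so that $\gamma_j-\gamma_j'\ge cr$. This contradicts (S6) for $e_0$.

Otherwise suppose that $\gamma'$ has state 0. The window $[j-L,j+L]$ then avoids $\tilde{\mathcal S}$, the vector $\gamma'$ vanishes on it, and $\gamma_j\ne0$. Restrict $\gamma/(cr)$ to this window, shift it to the origin and extend it by zeros. By (S4), the result belongs to $\mathcal K$. Step 1 supplies a template with $(\gamma-\gamma')^{\rm T}w^{(j)}>(1-2\delta)cr$, again contradicting (S6).

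By Lemma 2, this uniqueness applies to $\hat\gamma$ and the true vector outside $\tilde{\mathcal S}$. Hence $\hat{\mathcal A}=\mathcal A$ with high probability. □

### S5. *Proof of Theorem* 3

We first construct a least favourable contamination, in the tradition of Huber (1965). In the limit model, the orthogonal projection onto doubly centred functions is

$$\Pi q=q-E(q\mid\zeta,\eta)-E(q\mid\eta,y)+E(q\mid\eta).$$

LEMMA 4. *Let $a\in\{0,1\}$, $\tau_a\tau_2>0$ and $0<c<\Gamma_{a2}(\zeta)$. There is a bounded $q(\zeta,\eta,y)\ge0$ with $Eq<\tau_2$ and $\|c\zeta S+\Pi q\|<\tau_a$.*

*Proof.* Take $c<c_1<\Gamma_{a2}(\zeta)$. Consider the $L_2$-closure of the convex set of functions $c_1\zeta S+\Pi q$, where $q\ge0$ is bounded and $Eq\le\tau_2$. It suffices to show that its distance from zero is at most $\tau_a$, because we can then multiply by $c/c_1$.

Suppose not, and let $\psi$ be its element of least norm, scaled to have norm one. This function is doubly centred, and the projection inequality gives

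$$c_1E(\psi\zeta S)-\tau_2\operatorname{ess\,sup}(-\psi)>\tau_a. \tag{S7}$$

In particular $\psi$ is bounded below. Put $z=(\psi-M)_+$ and

$$\psi_M=1\{E(z\mid\eta)\le\delta\}\,\Pi(\psi-z).$$

Then $\psi_M$ is bounded and doubly centred, and $\psi_M\to\psi$ in $L_2$ as $M\to\infty$. The formula for $\Pi$ gives $\operatorname{ess\,sup}(-\psi_M)\le\operatorname{ess\,sup}(-\psi)+\delta$. For small $\delta$ and large $M$, (S7) shows that $\psi_M/E(\psi_M\zeta S)$ belongs to $\mathcal F(\zeta)$ and has cost $C_{2a}$ below $c_1$. This is a contradiction. □

Choose a term of (2) and a vector $u$ with $c<\Gamma_{aa'}(\zeta)$, where $\zeta=u^{\rm T}\xi$. For $a\le1$, we have $\Gamma_{a2}\le\Gamma_{a1}$ if $\tau_2=0$, while $\Gamma_{a2}\le\Gamma_{22}$ and $\Gamma_{a1}=0$ if $\tau_a=0$. The three cases below are therefore exhaustive.

Define two patterns $p$ and $p'=p+u$. If $a=0$, take $p=0$. Otherwise set $p_l=0$ at one coordinate with $|u_l|\ge1$, and $p_l=1+\|u\|_\infty$ on the rest of the support of $u$. The patterns have different supports, and their nonzero entries are at least one in absolute value.

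Place $2d_0$ translates of $\operatorname{supp}u$, called sites, in $\{2,\ldots,d\}$. Separate them by $\lceil C\log d\rceil$ for a large $C$, with $d_0\asymp d/\log d$. Let

$$d_1=\min\{d_0,\lfloor(k-1)/(2|\operatorname{supp}u|)\rfloor\}.$$

Then $2\log d_a/(nr^2)\to\tau_a^2$ for $a=0,1$. Put $s=cr$. A site carries $p$ or $p'$ if its coefficients are $sp$ or $sp'$. Write $\zeta_l$ for the copy of $\zeta$ at site $l$, and $\eta^*=\beta_{01}x_1$.

Case 1 uses one site. Cases 2 and 3 use at most $2d_1$ nonzero sites and have $r\asymp t_0$, so that $ks^2=o(r)$. All models below thus belong to $\mathcal M_n(c)$ for large $n$, and satisfy $\eta-\eta^*\to0$ in probability.

*Case* 1: $(a,a')=(2,2)$. By (3), truncating $\zeta\operatorname{med}(S\mid\eta)$ gives a bounded function $g(\zeta,\eta)$, odd in $\zeta$, with $cE|\zeta S-g|<2\tau_2$. Let $P_0$ have design $P^\circ$ and one site carrying $p$. Let $P_1$ have design density $1-sg(\zeta_l,\eta^*)$ and the same site carrying $p'$.

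Taylor's theorem shows that their total variation distance is $sE|\zeta S-g|/2+o(s)$, which is eventually below $\epsilon$. The normalized maximum of their densities therefore dominates both $(1-\epsilon)P_0$ and $(1-\epsilon)P_1$. It lies in both contamination neighbourhoods, as in Chen et al. (2018), so the maximal error probability is at least $1/2$.

*Case* 2: $a\le1$, $a'=2$ and $\tau_a\tau_2>0$. Take $q$ from Lemma 4, and put $q_0=E(q\mid\eta,y)$ and $q_1=E(q\mid\zeta,\eta)-E(q\mid\eta)$. Let $P_0$ have design $P^\circ$ and $d_a$ sites carrying $p$. Obtain $P_l$ by changing site $l$ to $p'$ and using the design density $1-rq_1(\zeta_l,\eta^*)$. Define probability measures by

$${\rm d}F_l\propto\{1+rq(\zeta_l,\eta^*,y)\}\,{\rm d}P_l,\qquad {\rm d}R\propto\{1+rq_0(\eta^*,y)\}\,{\rm d}P_0.$$

Under each of these measures the law of $(\zeta_l,\eta^*,y)$ converges in total variation to that of the limit model, uniformly in $l$. Both normalizing constants are therefore $1+rEq+o(r)\le1+\epsilon$. In particular $F_l\ge(1-\epsilon)P_l$, so $F_l$ is a contamination of $P_l$.

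Let $\Lambda=\log({\rm d}F_l/{\rm d}R)$. In $R$-probability,

$$\Lambda/r=c\zeta_lS(y,\eta^*)-q_1+q-q_0+o_p(1).$$

Also $|\Lambda|/r\le C(1+|y|)\exp(C|\eta|+C|\zeta_l|)$, which has bounded third moment under $R$ and $F_l$. Consequently $E_R\Lambda^2/r^2\to\|c\zeta S+\Pi q\|^2<\tau_a^2$.

Now $E_{F_l}\Lambda=E_R(\Lambda e^\Lambda-e^\Lambda+1)$. Where $|\Lambda|\le r^{1/2}$, the integrand is at most $\{1+o(1)\}\Lambda^2/2$. Elsewhere it is at most $r^{-1/2}|\Lambda|^3(1+e^\Lambda)$, whose expectation is $O(r^{5/2})$. Thus $nE_{F_l}\Lambda\le(1-2\delta)\log d_a$ for some $\delta>0$, and $n\operatorname{var}_{F_l}(\Lambda)=O(\log d_a)$.

The supports $\mathcal A_l$ of the $P_l$ are distinct, so some $l$ has $R^n(\hat{\mathcal A}=\mathcal A_l)\le1/d_a$. For that $l$, Chebyshev's inequality gives

$$F_l^n(\hat{\mathcal A}=\mathcal A_l)\le F_l^n\Big\{\sum_i\Lambda_i>(1-\delta)\log d_a\Big\}+d_a^{-\delta}\to0.$$

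*Case* 3: $a\le1$, $a'=1$ and $\tau_a>0$. Take design $P^\circ$ and $Q=P$. Among $d_a+d_1$ sites, assign $p'$ to a uniformly chosen set of $d_1$ sites and $p$ to the others. The support determines the assignment, and maximum likelihood is the Bayes rule. It therefore suffices to show that, under any assignment, exchanging two patterns increases the likelihood with high probability.

Let $G_l=n^{-1}\sum_iS_i\zeta_{il}$ and $v^2=I\|\zeta\|^2$. We claim that

$$\max_{l\text{ carries }p}G_l\ge v\tau_ar-o_p(r),\qquad \max_{j\text{ carries }p'}(-G_j)\ge v\tau_1r-o_p(r). \tag{S8}$$

Consider first a collection of $d_1$ sites. If $\tau_1=0$, one site suffices, since $G_l=O_p(n^{-1/2})$. Otherwise we use the following case of Proposition 2.1 of Chernozhukov et al. (2017). Take $n$ independent identically distributed centred vectors of dimension at most $n$. Suppose that their coordinates have variances bounded below and bounded fourth moments, and that the largest absolute coordinate has fourth moment $O(\log^2n)$. Then the maximum coordinate of their normalized sum is within $o(1)$ of its Gaussian counterpart in Kolmogorov distance.

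The vectors $(S_i\zeta_{il})_l$ satisfy these hypotheses. Their variances tend to $v^2$ and their covariances to zero, uniformly. Slepian's inequality bounds the Gaussian maximum below by $\{v-o_p(1)\}(2\log d_1)^{1/2}$, which proves the claim for $d_1$ sites.

For the $d_0$ sites carrying $p=0$, absolute regularity lets us treat all sites as independent in every observation, at a total variation cost of $o(1)$. Given the $S_i$, their $G_l$ are then independent and identically distributed. We have $n^{-1}\sum_iS_i^2\to I$ in probability and $t_0\max_i|S_i|=O_p(t_0n^{1/4})=o_p(1)$. Hence, for each real $\lambda$, in probability,

$$\frac1{\log d}\log E\big[\exp\{\lambda(n\log d)^{1/2}G_l\}\mid S_1,\ldots,S_n\big]\to\frac{\lambda^2v^2}2.$$

By the Gärtner–Ellis theorem, the conditional probability that $G_l>(1-\delta)vt_0$ is $d^{-(1-\delta)^2+o_p(1)}$. Since $d_0=d^{1-o(1)}$, (S8) follows.

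Exchanging the patterns at $l$ and $j$ adds $s(\zeta_{il}-\zeta_{ij})$ to $\eta_i$. With high probability all these increments are at most $\omega_n=Cn^{-1/2}\log d\to0$ in absolute value. Put $Y_i=\inf_{|z|\le\omega_n}\partial S(y_i,\eta_i+z)/\partial\eta$. The loglikelihood ratio of the exchange, divided by $n$, is at least

$$s(G_l-G_j)+\frac{s^2}{2n}\sum_i(\zeta_{il}-\zeta_{ij})^2Y_i. \tag{S9}$$

The $Y_i$ have bounded fourth moments. By continuity and uniform integrability, the summands in (S9) have means tending uniformly to $-2v^2$. Choose $M_n\to\infty$ with $M_nn^{1/4}t_0\to0$. Truncating at $M_nn^{1/4}$ changes no $Y_i$ with high probability, and changes these means by $o(1)$. Bernstein's inequality for subexponential variables then shows that the averages converge to $-2v^2$, uniformly in $l\ne j$.

For the two sites in (S8), expression (S9) is therefore at least

$$srv\{\tau_a+\tau_1-cv-o_p(1)\}.$$

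By (3), this is positive with high probability. The Bayes error probability tends to one, which completes the proof. □
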